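\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Lr}{L_{\mathrm r}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of a Corrected Undetectability Theorem for Cyber Attacks on a Root Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Taheri, Khorasani, Shames, and Meskin on undetectable cyber attacks against a root agent of a multi-agent system (MAS). The agents are identical, linear, and observable, and they reach a consensus over a fixed directed graph when there is no attack. The adversary selects a root that has incoming links and replaces all the data on these links by a constant state $a_0$ and its output. We show that the theorem is false as printed, and we give a short proof of its exact form. The attack is undetectable if and only if $a_0$ is an equilibrium of the unforced agent, and the controller and observer matrices are Hurwitz at every eigenvalue of the attacked Laplacian. The proof needs only one common eigenvector of two commuting maps. We also show that the printed hypotheses do suffice for a different attack, in which the adversary knows the model and the graph and reads the observer states. A three-agent example shows that both corrections to the original statement are needed.
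\end{abstract}

\section{Introduction}
Agents in a multi-agent system (MAS) reach a consensus by exchanging data with their neighbors. In \cite{fax,li}, stability of a network of identical linear agents was reduced to that of one small matrix for each Laplacian eigenvalue. In \cite{zhang}, observer-based protocols for tracking a leader were designed on the same basis. Such protocols trust the data they receive, and can therefore be misled by an adversary who controls communication links.

In \cite{moghadam,mustafa}, attack signals generated by the agents' own modes were shown to be capable of destabilizing a network through a root node. Attacks that turn a node into a leader were studied in \cite{yan}, and controllability of a MAS through its compromised links in \cite{companion}. In \cite{source}, Taheri \emph{et al.} asked when an attack on the links leaves no lasting trace in any residual. Their main result, \cite[Theorem~1]{source}, asserts that under certain Hurwitz conditions this happens whenever a root agent is fed a constant state $a_0$.

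Our goal is a simpler proof of this result. The printed statement cannot be proved, because it is false. It omits the condition $Aa_0=0$, where $A$ is the state matrix of an agent, and it omits a Laplacian eigenvalue from its condition on the controller. We therefore prove a necessary and sufficient condition for the same model, attack, and notion of undetectability. This covers every case in which the original conclusion is true.

The proof in \cite{source} adjoins a virtual agent, invokes a spectral lemma for Laplacians, projects onto a disagreement vector, and decomposes the enlarged Laplacian through Kronecker products. The shortest earlier route known to us is the tracking argument of \cite{zhang}. It avoids the projection by using tracking and estimation errors, and then triangularizes the graph matrix as in \cite{fax,li}. We borrow these error coordinates. Our saving over that route is that no triangularization, canonical form, or Kronecker product is needed, since a single common eigenvector does their work. The resulting spectral identity is known \cite{fax}, and the common eigenvector argument for commuting maps is classical \cite[Sec.~1.3]{horn}. We claim neither as new, and we give the argument in full.

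This paper makes three contributions, all for identical observable linear agents that reach a consensus when attack free. First, Theorem~\ref{th:main} gives the corrected result and its converse with a self-contained proof. Second, Theorem~\ref{th:feedback} recovers undetectability under the printed hypotheses by changing the attack, at the price of a better informed adversary. Third, explicit counterexamples to the printed statement are provided. The quasi-covert attack and the event-triggered detector of \cite{source} are not considered.

\section{Preliminaries}
\subsection{Graph Theory}
Let $\mathcal G$ be a fixed directed graph on $\{1,\dots,N\}$ without self-loops. We write $\mathcal N_k$ for the set of nodes that have a link to $k$, and $d_k=|\mathcal N_k|$. The Laplacian $L$ acts by $(Lp)_k=\sum_{j\in\mathcal N_k}(p_k-p_j)$. A node is a \emph{root} if every other node can be reached from it along a directed path. The vector of ones is $\one$, and $\sigma(M)$ is the spectrum of $M$. A real or complex matrix is \emph{Hurwitz} if all its eigenvalues have negative real parts.

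\subsection{Model of the Agents and Their Observers}
For $k=1,\dots,N$, agent $k$ and its observer are governed by
\begin{equation}\label{e:model}
\begin{aligned}
\dot x_k&=Ax_k+Bu_k, & y_k&=Cx_k,\\
\dot{\hat x}_k&=A\hat x_k+Bu_k+cF\zeta_k, & u_k&=cK\epsilon_k,
\end{aligned}
\end{equation}
where $x_k,\hat x_k\in\mathbb R^n$, the matrices and the scalar $c$ are real, and $(C,A)$ is observable. If $(\hat x_{jk},y_{jk})$ denotes the pair that agent $k$ receives from $j\in\mathcal N_k$, then
\begin{equation}\label{e:coupling}
\epsilon_k=\sum_{j\in\mathcal N_k}(\hat x_k-\hat x_{jk}),\quad
\zeta_k=C\epsilon_k+\sum_{j\in\mathcal N_k}(y_{jk}-y_k).
\end{equation}
An intact link delivers $(\hat x_{jk},y_{jk})=(\hat x_j,y_j)$.

\begin{remark}
This is the system \cite[eq.~(8)]{source}, for which the original theorem is stated. The protocol \cite[eq.~(2)]{source} has the opposite sign in front of $F$. For that convention, replace $F$ by $-F$ throughout.
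\end{remark}

\begin{assumption}\label{a:consensus}
When all links are intact, $\hat x_k-\hat x_j\to0$ and $y_k-y_j\to0$ as $t\to\infty$, for all $j,k$ and all initial conditions.
\end{assumption}

In \cite[Assumption~2]{source}, this property is obtained from the gain design of \cite{zhang}. We do not require any particular design.

\begin{lem}\label{l:spectrum}
Let $P,Q\in\mathbb C^{q\times q}$ and $M\in\mathbb C^{N\times N}$. The eigenvalues of the linear map $\Phi(Z)=PZ+QZM^\top$ on $\mathbb C^{q\times N}$ are exactly those of the matrices $P+\lambda Q$, $\lambda\in\sigma(M)$.
\end{lem}

\begin{proof}
Let $\mu$ be an eigenvalue of $\Phi$. Since $\Phi(ZM^\top)=\Phi(Z)M^\top$, the map $Z\mapsto ZM^\top$ sends the $\mu$-eigenspace of $\Phi$ into itself, and so has an eigenvector $Z\ne0$ there. From $ZM^\top=\lambda Z$ we get $\lambda\in\sigma(M)$ and $\mu Z=\Phi(Z)=(P+\lambda Q)Z$, so $\mu\in\sigma(P+\lambda Q)$. Conversely, if $Mp=\lambda p$ and $(P+\lambda Q)v=\mu v$, then $\Phi(vp^\top)=\mu vp^\top$.
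\end{proof}

\section{Problem Formulation}
\subsection{Cyber Attacks and Residuals}
An attack on the link from $j$ to $k$ changes the received pair to
\[
(\hat x_{jk},y_{jk})=(\hat x_j+a_{\hat x}^{jk},\;y_j+a_y^{jk}).
\]
The attack signals are zero for every pair $(j,k)$ that is not an attacked link. The two residuals of agent $k$ are the sums of $\|\hat x_k-\hat x_{jk}\|$ and of $\|y_k-y_{jk}\|$ over $j\in\mathcal N_k$.

\begin{assumption}\label{a:attack}
Agent $i$ is a root with $d_i\ge1$. All of its incoming links, and no other links, are attacked by
\begin{equation}\label{e:attack}
a_{\hat x}^{ji}=b-\hat x_j,\qquad a_y^{ji}=Cb-y_j,\qquad j\in\mathcal N_i,
\end{equation}
where $b(t)\in\mathbb R^n$ is chosen by the adversary.
\end{assumption}

Thus agent $i$ receives $(b,Cb)$ from each neighbor. The attack in \cite[Theorem~1]{source} is $b(t)\equiv a_0$. The case $d_i=0$ is trivial, since there is then no link to attack and Assumption~\ref{a:consensus} applies.

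\subsection{Objectives}
Let $\Lr$ be the \emph{attacked Laplacian}, obtained from $L$ by setting the off-diagonal entries of row $i$ to zero. The spectral hypothesis printed in \cite[Theorem~1]{source} is the following (see Remark~\ref{r:compare}):
\begin{equation}\label{e:printed}
\begin{gathered}
A+cBK\text{ is Hurwitz, and}\\
A+\lambda cFC\text{ is Hurwitz for all }\lambda\in\sigma(\Lr).
\end{gathered}
\end{equation}
No restriction is placed there on $a_0$. Our first objective is to decide exactly when the constant attack is undetectable. The second is to find an undetectable attack for which \eqref{e:printed} is enough.

\section{Undetectable Cyber Attacks}
\begin{definition}[{\cite[Definition~2]{source}}]\label{d:undetectable}
Under Assumption~\ref{a:consensus}, an attack is \emph{undetectable} if, for every initial condition and all $j,k$,
\begin{equation}\label{e:undetectable}
\hat x_k-\hat x_j-a_{\hat x}^{jk}\to0,\qquad y_k-y_j-a_y^{jk}\to0
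\end{equation}
as $t\to\infty$. In particular, all residuals then tend to zero.
\end{definition}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a:consensus} and \ref{a:attack} hold with $b(t)\equiv a_0$. The attack is undetectable if and only if
\begin{enumerate}
\item[(i)] $Aa_0=0$, and
\item[(ii)] $A+\lambda cBK$ and $A+\lambda cFC$ are Hurwitz for all $\lambda\in\sigma(\Lr)$.
\end{enumerate}
In that case every $x_k$ and $\hat x_k$ converges exponentially to $a_0$.
\end{theorem}

\begin{proof}
Let $W$ and $E$ be the $n\times N$ matrices with columns $w_k=\hat x_k-a_0$ and $e_k=\hat x_k-x_k$. By \eqref{e:coupling}, an intact link from $j$ to $k$ contributes $w_k-w_j$ to $\epsilon_k$ and $C(e_k-e_j)$ to $\zeta_k$. An attacked link contributes $w_i$ to $\epsilon_i$ and $Ce_i$ to $\zeta_i$. Hence \eqref{e:model} reads
\begin{equation}\label{e:error}
\begin{aligned}
\dot W&=AW+(cBKW+cFCE)\Lr^\top+Aa_0\one^\top,\\
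\dot E&=AE+cFCE\Lr^\top.
\end{aligned}
\end{equation}
Apply Lemma~\ref{l:spectrum} with $Z=\left[\begin{smallmatrix}W\\E\end{smallmatrix}\right]$ and $M=\Lr$. The eigenvalues of the linear part of \eqref{e:error} are those of
\begin{equation}\label{e:block}
P+\lambda Q=\begin{bmatrix}A+\lambda cBK&\lambda cFC\\0&A+\lambda cFC\end{bmatrix}
\end{equation}
for $\lambda\in\sigma(\Lr)$. They all have negative real parts exactly when (ii) holds.

\emph{Sufficiency.} Under (i) and (ii), the system \eqref{e:error} is homogeneous and $W,E\to0$ exponentially. Thus $x_k,\hat x_k\to a_0$ for all $k$, the signals \eqref{e:attack} tend to zero, and \eqref{e:undetectable} follows.

\emph{Necessity.} On an attacked link, \eqref{e:undetectable} says that $(\hat x_i,y_i)\to(a_0,Ca_0)$. On the intact links, it carries this limit along the paths from $i$ to all other agents. Hence $W\to0$ and $CE\to0$ for every solution. By \eqref{e:error}, $\dot W\to Aa_0\one^\top$, and since $W$ is bounded, (i) holds.

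If (ii) fails, then \eqref{e:error} has a nonzero complex solution $e^{\mu t}(W_0,E_0)$ with $\operatorname{Re}\mu\ge0$. Its real and imaginary parts are solutions, so $W_0=0$ and $CE_0=0$. The second equation in \eqref{e:error} now gives $AE_0=\mu E_0$, so $CA^\ell E_0=0$ for all $\ell\ge0$. Observability yields $E_0=0$, a contradiction.
\end{proof}

The next lemma is needed only for the comparison with \cite{source} and for Theorem~\ref{th:feedback}. Its proof is the usual maximum principle on a graph.

\begin{lem}\label{l:nonsingular}
If $i$ is a root and $d_i\ge1$, then $\Lr$ is nonsingular.
\end{lem}

\begin{proof}
Let $\Lr p=0$. Then $p_i=0$, and for $k\ne i$ the entry $p_k$ is the mean of the $p_j$, $j\in\mathcal N_k$. If $|p_k|$ is maximal at some $k\ne i$, it is therefore maximal at every $j\in\mathcal N_k$. Tracing a path from $i$ to $k$ backwards gives $\max_k|p_k|=|p_i|=0$.
\end{proof}

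\begin{remark}\label{r:compare}
The hypothesis in \cite{source} refers to the nonzero eigenvalues of a matrix $\tilde L_{\mathrm r}$ that is block triangular with diagonal blocks $0$ and $\Lr$. By Lemma~\ref{l:nonsingular}, these are exactly the eigenvalues of $\Lr$, which gives \eqref{e:printed}. The two corrections correspond to two steps of the original proof. The disagreement equation \cite[eq.~(11)]{source} loses the forcing term $Aa_0$, and the matrix following \cite[eq.~(12)]{source} lacks the factor $\lambda$ that multiplies $cBK$ in \eqref{e:block}.
\end{remark}

\subsection{Cyber Attacks on Non-Root Agents}
The sufficiency argument uses no property of the graph other than (ii). It therefore also gives a corrected form of the first part of \cite[Theorem~2]{source}.

\begin{corollary}
Let $V_{\mathrm a}$ be a set of agents and $L_{\mathrm a}$ the corresponding principal submatrix of $L$. Suppose that every link entering $V_{\mathrm a}$ from outside delivers $(a_0,Ca_0)$, and that the links within $V_{\mathrm a}$ are intact. If (i) and (ii) hold with $L_{\mathrm a}$ in place of $\Lr$, then the residuals of all agents in $V_{\mathrm a}$ tend to zero.
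\end{corollary}

\begin{proof}
The columns of $W$ and $E$ indexed by $V_{\mathrm a}$ satisfy \eqref{e:error} with $L_{\mathrm a}$ in place of $\Lr$, and so tend to zero by Lemma~\ref{l:spectrum}. Every pair held or received by these agents thus tends to $(a_0,Ca_0)$.
\end{proof}

\subsection{A Feedback Attack Under the Printed Hypotheses}
Theorem~\ref{th:main} keeps the attack and corrects the hypotheses. One can instead keep \eqref{e:printed}, with $a_0$ arbitrary, and change the attack. The adversary must then know $A$, $C$, and the graph, and be able to read the observer states. We combine the use of the agents' own modes \cite{moghadam} with Brauer's rank-one shift of an eigenvalue \cite{brauer}.

By Lemma~\ref{l:nonsingular}, the rows of $L$ other than row $i$ are independent. As $L\one=0$, the rank of $L$ is $N-1$, and there is a unique real $r$ with $r^\top L=0$ and $r_i=1$. Moreover, $r^\top\one\ne0$. Otherwise $Lp=\one$ would have a real solution, whereas $(Lp)_k\le0$ at a smallest entry of $p$.

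\begin{theorem}\label{th:feedback}
Let $a_0\in\mathbb R^n$ and $a(t)=e^{At}a_0$. Let \eqref{e:printed} and Assumptions~\ref{a:consensus} and \ref{a:attack} hold with
\begin{equation}\label{e:b}
b=\frac1{d_i}\Big(\sum_{j\in\mathcal N_i}\hat x_j-\sum_{k=1}^Nr_k(\hat x_k-a)\Big).
\end{equation}
Then the attack is undetectable, and $x_k-a\to0$ and $\hat x_k-a\to0$ for all $k$.
\end{theorem}

\begin{proof}
Define $W$ and $E$ as before, but with $w_k=\hat x_k-a$. Now $\epsilon_i=\sum_{j\in\mathcal N_i}(w_i-w_j)+Wr$, while $\zeta_i=d_iCe_i$ is unchanged. If $M$ is obtained from $L$ by adding $r^\top$ to row $i$, then
\begin{align*}
\dot W&=AW+cBKWM^\top+cFCE\Lr^\top,\\
\dot E&=AE+cFCE\Lr^\top.
\end{align*}
This system is block triangular. By Lemma~\ref{l:spectrum} and \eqref{e:printed}, it is exponentially stable once $A+\lambda cBK$ is shown to be Hurwitz for every $\lambda\in\sigma(M)$.

For $\lambda=1$ this is part of \eqref{e:printed}. Let $Mp=\lambda p$ with $p\ne0$ and $\lambda\ne1$. Since $r^\top M=r^\top$, we have $r^\top p=0$. Hence $Lp=\lambda p$, and $p$ is not a multiple of $\one$. For any eigenpair $(\mu,v)$ of $A+\lambda cBK$, the functions $x_k=\hat x_k=e^{\mu t}p_kv$ solve the attack-free system. Assumption~\ref{a:consensus}, applied to their real and imaginary parts, forces $\operatorname{Re}\mu<0$.

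Consequently $W,E\to0$. By \eqref{e:b}, also $b-a\to0$, and \eqref{e:undetectable} follows.
\end{proof}

\section{Numerical Case Study}
Consider three agents on the path $1\leftrightarrow2\leftrightarrow3$. Every agent is a root, and $\sigma(L)=\{0,1,3\}$. Let
\begin{gather*}
A=\begin{bmatrix}0&1\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}1&0\end{bmatrix},\\
K=\begin{bmatrix}1&3\end{bmatrix},\quad
F=\begin{bmatrix}6\\12\end{bmatrix},\quad c=-\tfrac23.
\end{gather*}
The agents are controllable and observable. The characteristic polynomials of $A+\lambda cBK$ and $A+\lambda cFC$ are
\[
s^2+(2\lambda-1)s+\tfrac23\lambda\quad\text{and}\quad s^2+(4\lambda-1)s+4\lambda.
\]
For real $\lambda$, the two matrices are thus Hurwitz exactly when $\lambda>\frac12$ and $\lambda>\frac14$, respectively. Put $z_k=(\hat x_k,e_k)$. Without attacks, $z_1-z_3$ and $z_1-2z_2+z_3$ evolve by the matrix \eqref{e:block} with $\lambda=1$ and $\lambda=3$. Hence Assumption~\ref{a:consensus} holds.

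The gains also come from a Riccati design, as called for by \cite[Assumption~2]{source} through \cite{zhang}. Indeed, $K=B^\top X$ and $F=YC^\top$, where the positive definite matrices $X=\left[\begin{smallmatrix}2&1\\1&3\end{smallmatrix}\right]$ and $Y=\left[\begin{smallmatrix}6&12\\12&60\end{smallmatrix}\right]$ satisfy
\begin{align*}
A^\top X+XA-XBB^\top X+I&=0,\\
AY+YA^\top-YC^\top CY+\operatorname{diag}(12,24)&=0.
\end{align*}
The coupling bound $|c|\ge1/(2\lambda)$ holds at each nonzero $\lambda\in\sigma(L)$. As in the example of \cite{source}, negative feedback corresponds to $c<0$.

\emph{Case 1.} Let $i=2$ and $a_0=[0,\,1]^\top$. Then $\sigma(\Lr)=\{1,2\}$, so \eqref{e:printed} and (ii) both hold. However, $Aa_0\ne0$, and by Theorem~\ref{th:main} the constant attack is not undetectable. This refutes the printed statement even if the coupling bound is also imposed on $\sigma(\Lr)$.

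\emph{Case 2.} Let $i=1$ and $a_0=[1,\,0]^\top$, so that $Aa_0=0$. Then $\sigma(\Lr)=\{1,(3\pm\sqrt5)/2\}$. Since $\frac14<(3-\sqrt5)/2<\frac12$, condition \eqref{e:printed} holds but (ii) fails. Adding only $Aa_0=0$ to the printed statement therefore does not repair it.

In both cases the feedback attack of Theorem~\ref{th:feedback} is undetectable. Here $r=\one$, and in Case~2 this attack is $b=3a_0-\hat x_1-\hat x_3$.

\section{Conclusion}
Constant attacks on all incoming links of a root agent were studied for identical observable linear agents that reach a consensus when attack free. The statement of \cite[Theorem~1]{source} was found to need two corrections. The corrected conditions are necessary and sufficient, and they follow from one error equation and one common eigenvector. Under the printed conditions, an adversary who knows the model and the graph and reads the observer states can still remain undetected by using feedback. How much of this information such an adversary really needs is left for future work.

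\end{document}
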